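\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vect}{vec}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\oprocend}{\hfill$\bullet$}
\allowdisplaybreaks

\begin{document}
\title{Size Limits of Slope-Based Controllers for Bilinear Neural
  Feedback Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We ask how many neurons a controller needs to locally exponentially
  stabilize a bilinear neural feedback loop for every $C^1$ activation
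  with slopes in $[\alpha,\beta]$, $\alpha\le0<\beta$. Controllers are
  time-invariant and $C^1$, with memory of any finite order. For
  single-input plants with one neuron, simple unstable modes and no
  marginal modes, we determine this number exactly by a rank
  minimization over linear matrix inequalities (LMIs). For
  $|\alpha|\le\beta$, we then construct plants with $l$ states and a
  $k$-neuron network of maximal slope $\theta$ with three properties.
  The LMIs of Shah and Cort\'es are feasible whenever $\theta<1$.
  Every controller with at most $kn$ neurons, $n<l$, requires
  $\theta\le2(\frac{l+1}{l-n})^2-1$. And $kl$ neurons give deadbeat
  control up to the stabilizability limit, which can be arbitrarily
  large. On these plants, no multiplier can enlarge the slope range of
  that one-copy design by more than a factor $1+O(1/l)$. For
  $\alpha=0$ and sufficiently unstable plants in the family, our bound
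  on $\theta-1$ is attained up to a universal constant for all
  $1\le n<l$.
\end{abstract}

\section{Introduction}
Neural networks are a common model for the way an input acts on a
plant. To obtain guarantees, one usually discards the activation
function and keeps only an interval that contains its slopes. Shah and
Cort\'es~\cite{SC} follow this route for bilinear neural feedback loops
(NFLs). Their LMIs return an implicit controller that contains one copy
of the plant's network, and they propose integral quadratic constraints
(IQCs) as a way to reduce conservatism. Such a design has two possible
sources of conservatism: the multipliers and the single copy. This
paper separates them, by asking what any controller with a given number
of neurons can achieve.

\emph{Literature Review:} Copying the plant's nonlinear block into the
controller is standard in gain scheduling~\cite{Packard,Scherer}. With
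constant scalings, a block of the plant's size is
enough~\cite{Packard}. The conditions in~\cite{BFGH} allow other sizes,
but are only sufficient for a constant real parameter, and~\cite{PV}
treats the number of repetitions of a parameter as a tuning variable.
For a given loop, \cite{Gyotoku} extracts a destabilizing nonlinearity
from a rank-one solution of a dual LMI, while~\cite{Kharitenko} shows
that the O'Shea--Zames--Falb test is not necessary for stability. The
work~\cite{CE} separates implicit neural controllers from linear ones
under input constraints. Sequential predictors~\cite{GMP,MM} compensate
a delay with a number of model copies that grows with the delay. None
of these works gives a necessary number of copies that is independent
of the stability certificate.

We borrow three ideas. The conformal map that turns a real gain
interval into an interpolation problem is due to Khargonekar and
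Tannenbaum~\cite{KT}, whose gain margin problem corresponds to a
controller without neurons. Trading a spectral radius bound for a norm
bound by a change of metric is the idea behind spectral commutant
lifting~\cite{BFT}. Pairs of Stein inequalities like ours define the
admissible kernels of interpolation on the bidisc~\cite{AM}.

\emph{Statement of Contributions:} We consider single-input plants and
time-invariant $C^1$ controllers that must stabilize for every $C^1$
activation in a slope interval containing zero. Our first contribution
is an exact formula for the least number of controller neurons, for
one-neuron plants with simple unstable modes and no marginal modes
(Theorem~\ref{th:rank}). The second is an explicit lower bound for a
family of plants with networks of any depth (Theorem~\ref{th:lower}).
On this family, for $|\alpha|\le\beta$, the slope range of~\cite{SC} is
asymptotically optimal among all controllers with $o(l)$ copies of the
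network, although $l$ copies improve it by an arbitrarily large factor.
The third is a pair of designs showing that the bound has the right
order for every number of copies from $1$ to $l-1$, when activations
are monotone and the plant is sufficiently unstable
(Theorem~\ref{th:sharp}).

\section{Preliminaries}
We recall\footnote{We write $\D$ for the open unit disc, $\otimes$ for
  the Kronecker product, $\vect$ for vertical stacking, and $z^+$ for
  the next value of $z$. Norms are Euclidean or induced. A matrix is
  Schur if its spectrum lies in $\D$. Functions of matrices and
  operators are defined by the holomorphic functional calculus. When a
  polynomial in $\sigma$ acts on a signal, $\sigma$ is the unit delay.}
the design of~\cite{SC} and some function theory.

\subsection{Bilinear Neural Feedback Loops}
Fix $\alpha\le0<\beta$. An activation $\xi:\R\to\R$ is
\emph{slope-restricted} if its difference quotients lie in
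$[\alpha,\beta]$. Let $\Xi$ be the set of $C^1$ slope-restricted
activations. A \emph{neuron with offset} $c$ is the map
$\xi_c(v)=\xi(v+c)-\xi(c)$. With the equilibrium moved to the origin as
in~\cite[Sec.~IV-A]{SC}, a single-input bilinear NFL with feedforward
networks reads
\begin{equation}\label{eq:nfl}
  \begin{aligned}
    z^+&=\mathcal Az+\mathcal Bu+\mathcal Hs
         +\mathcal D\,(z\otimes\vect[u,s]),\\
    v&=Fs+Gu,\qquad s_j=\xi_{c_j}(v_j),
  \end{aligned}
\end{equation}
where $z\in\R^l$, $u\in\R$, $s,v\in\R^k$, and $F$ is strictly
triangular. The matrices and offsets stay fixed as $\xi$ varies.

The controller of~\cite{SC} solves an equation of the form
\begin{equation}\label{eq:sc}
  u=K_zz+K_ss+K_w(z\otimes\vect[u,s])
\end{equation}
together with its own copy of the second line of~\eqref{eq:nfl}. The
gains come from the LMIs of~\cite[Thm.~IV.5]{SC}, modified as
in~\cite[Rem.~IV.6]{SC} if $\alpha=0$. These involve $\xi$ only through
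$\alpha$ and $\beta$.

Suppose the plant has no bilinear terms and the region of interest is a
ball $\|z\|^2\le R$. Let $w_u$ stand for the product $zu$. The LMIs are
then feasible if, for some gains, some positive definite quadratic form
$V$ and some $\tau,\Lambda>0$, the form
\begin{multline}\label{eq:primal}
  V(z^+)-V(z)+\tau\sum_{j=1}^k(s_j-\alpha v_j)(\beta v_j-s_j)\\
  +\Lambda(Ru^2-\|w_u\|^2)
\end{multline}
is negative definite in $(z,s,w_u)$. Indeed, the first LMI is this
condition after dualization, Schur complements and a change of
variables. The second places $\{V\le1\}$ in the ball, and is met by
scaling $(V,\tau,\Lambda)$.

\subsection{Slope Intervals and Interpolation}
Let $\Omega=\{g\in\C\mid1-\delta g\ne0,\ \forall\delta\in[\alpha,\beta]\}$.
The map $g\mapsto\sqrt{(1-\beta g)/(1-\alpha g)}$ sends $\Omega$
conformally onto the open right half-plane. Composing it with
$\zeta\mapsto(1-\zeta)/(1+\zeta)$ gives a conformal map
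$\omega:\Omega\to\D$, with inverse
\begin{equation}\label{eq:gamma}
  \gamma(w)=\frac{4w}{\beta(1+w)^2-\alpha(1-w)^2}.
\end{equation}
Both maps fix $0$ and commute with complex conjugation.

\begin{lemma}[Tangential Nevanlinna--Pick Interpolation~\cite{BGR}]
  \label{le:pick}
  Let $\sigma_0,\dots,\sigma_\nu\in\D$ be distinct, and let $x_i,y_i$
  be complex row vectors of equal length. If
  $\big[(x_ix_j^*-y_iy_j^*)/(1-\sigma_i\bar\sigma_j)\big]_{ij}\succ0$,
  there is a square rational matrix function $W$ with
  $\|W(\sigma)\|<1$ on $\overline\D$ and $x_iW(\sigma_i)=y_i$ for all
  $i$.
\end{lemma}

If the data are closed under conjugation, averaging $W(\sigma)$ with
$\overline{W(\bar\sigma)}$ gives a solution with real coefficients.

\begin{lemma}[Von Neumann's Inequality, Half-Plane Form~\cite{AM}]
  \label{le:vn}
  If $\|T\|<1$ and $f$ is holomorphic on $\D$ with
  $\operatorname{Re}f\ge0$, then $f(T)+f(T)^*\succeq0$.
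\end{lemma}

\section{Problem Formulation}
A \emph{controller with $N$ neurons} is a system
\begin{equation}\label{eq:ctrl}
  \vect[x^+,u,\hat v]=\mathcal K(x,z,\hat s),\qquad
  \hat s_i=\xi_{\hat c_i}(\hat v_i),
\end{equation}
with $\hat s,\hat v\in\R^N$ and a memory $x$ of any finite dimension.
The map $\mathcal K$ is $C^1$ near the origin and $\mathcal K(0)=0$.
Neither $\mathcal K$ nor the offsets $\hat c_i$ depend on $\xi$. The
controller is \emph{well posed} for $\xi\in\Xi$ if
$I-\diag[\xi'(\hat c_i)]\,\frac{\partial\hat v}{\partial\hat s}(0)$ is
invertible, so that~\eqref{eq:ctrl} defines a $C^1$ closed loop near
the origin. It is \emph{admissible} if, for every $\xi\in\Xi$, it is
well posed and makes the origin locally exponentially stable. The
latter holds exactly when the closed-loop Jacobian is Schur.

\textbf{Problem:} Find the least number of neurons of an admissible
controller for~\eqref{eq:nfl}.

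Feasibility of the LMIs of~\cite{SC} yields an admissible controller
with $k$ neurons, since~\eqref{eq:sc} can be solved for $u$ near $z=0$.
The same is true of any refinement that keeps one copy of the network
and certifies well-posedness and exponential stability from the slope
bounds. This covers full-block multipliers, dynamic IQCs, nonquadratic
Lyapunov functions and added controller dynamics. A lower bound on $N$
therefore limits all of them at once.

\section{Controller Size}
We solve the problem for one-neuron plants in Section~\ref{sec:rank}.
We deduce a lower bound for networks in Section~\ref{sec:lower}, and
match it in Section~\ref{sec:upper}.

\subsection{Rank Characterization}\label{sec:rank}
Let $k=1$. Assume that $\mathcal A$ has no eigenvalue of modulus one,
and that its $\nu\ge1$ eigenvalues outside $\overline\D$ are simple.
After block diagonalizing $\mathcal A$, the unstable part of the
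linearization of~\eqref{eq:nfl} is
\begin{equation}\label{eq:lin}
  z_u^+=Az_u+bu+hs_0,\qquad s_0=\delta u,
\end{equation}
where $\delta=\xi'(c_1)$. Assume that $(A,b+\delta h)$ is controllable
for all $\delta\in[\alpha,\beta]$; otherwise no admissible controller
exists. Taking $\delta=0$ shows that there is a unique matrix $M_0$,
polynomial in $A$, with $M_0b=-h$. Since $b+\delta h=(I-\delta M_0)b$,
the spectrum of $M_0$ lies in $\Omega$. Define real matrices of size
$\nu+1$ by
\[
  S=\diag[A^{-1},0],\quad M=\diag[M_0,0],\quad T=\omega(M).
\]

\begin{theorem}[Exact Neuron Count]\label{th:rank}
  Under these assumptions, an admissible controller with at most $n$
  neurons exists if and only if there is a real symmetric $X\succ0$
  such that
  \begin{equation}\label{eq:rank}
    \begin{gathered}
      X-TXT^T\succ0,\qquad X-SXS^T\succeq0,\\
      \rank(X-SXS^T)\le n+1.
    \end{gathered}
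  \end{equation}
\end{theorem}
\begin{proof}
  \emph{Necessity.} Adding idle neurons, assume there are exactly $n$.
  Linearize the closed loop for $\xi(v)=\delta v$, and put
  $\mathsf s=\vect[s_0,\hat s]$ and $\mathsf v=\vect[u,\hat v]$. With
  $\mathsf x=\vect[z,x]$, this gives
  \[
    \mathsf x^+=\mathsf A\mathsf x+\mathsf B\mathsf s,\quad
    \mathsf v=\mathsf C\mathsf x+\mathsf D\mathsf s,\quad
    \mathsf s=\delta\mathsf v,
  \]
  where the matrices do not depend on $\delta$. The first column of
  $\mathsf D$ is zero, because $s_0$ affects only the next state. Hence
  $a^T\mathsf D=0$ for some real $a\ne0$, and well-posedness makes
  $I-\delta\mathsf D$ invertible.

  Stability for $\delta=0$ shows that $\mathsf A$ is Schur. The map
  $\mathcal G:\mathsf s\mapsto\mathsf v$, with zero initial state, is
  therefore bounded on $\ell_2(\mathbb Z_{\ge0},\R^{n+1})$. It commutes
  with the delay operator $\Sigma$. Stability for
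  $\delta\in[\alpha,\beta]$ shows that $I-\delta\mathcal G$ has a
  bounded inverse. Thus the spectrum of $\mathcal G$ lies in $\Omega$,
  and $\mathcal W=\omega(\mathcal G)$ is a real operator with spectral
  radius less than one that commutes with $\Sigma$.

  Define a bounded map into $\R^{\nu+1}$ by
  \[
    E\mathsf s=\vect\Big[\sum_{t\ge0}A^{-t}b\,s_0(t),\
    a^T\mathsf s(0)\Big].
  \]
  It satisfies $E\Sigma=SE$. It is onto, because $a\ne0$ and, by
  controllability, the sequences with $\mathsf s(0)=0$ are mapped onto
  $\R^\nu\times\{0\}$. The response to $\mathsf s\in\ell_2$ satisfies
  \[
    A^{1-t}z_u(t)=\sum_{i<t}A^{-i}\big(bu(i)-M_0b\,s_0(i)\big),
  \]
  and the left side tends to zero because $z_u$ is bounded. Also
  $a^T\mathsf v(0)=a^T\mathsf D\mathsf s(0)=0$. Hence $E\mathcal G=ME$.
  Then $E$ intertwines the resolvents of $\mathcal G$ and $M$, and so
  $E\mathcal W=TE$.

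  Now give $\ell_2$ the equivalent Hilbert norm
  \[
    \|\mathsf s\|_\star^2=\sum_{j\ge0}\|\mathcal W^j\mathsf s\|^2,
  \]
  and take adjoints with respect to it. The delay $\Sigma$ is still an
  isometry, and its range has codimension $n+1$. So $I-\Sigma\Sigma^*$
  is an orthogonal projection of rank $n+1$. The identity
  $\|\mathcal W\mathsf s\|_\star^2=\|\mathsf s\|_\star^2-\|\mathsf s\|^2$
  gives $\|\mathcal W\|_\star<1$. The matrix $X=EE^*\succ0$
  satisfies~\eqref{eq:rank}, because
  \begin{align*}
    X-TXT^T&=E(I-\mathcal W\mathcal W^*)E^*,\\
    X-SXS^T&=E(I-\Sigma\Sigma^*)E^*.
  \end{align*}

  \emph{Sufficiency.} If $h=0$, linear feedback is admissible, so let
  $h\ne0$. We first construct a closed-loop characteristic polynomial
  and then realize it.

  Write $X-SXS^T=UU^T$, where $U$ is real with $n+1$ columns. Choose
  left eigenvectors $\eta_0,\dots,\eta_\nu$ of $S$, real or in
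  conjugate pairs, with $\eta_iS=\sigma_i\eta_i$, $\eta_iM=g_i\eta_i$
  and $\sigma_0=g_0=0$. The vectors $x_i=\eta_iU$ satisfy
  $x_ix_j^*=(1-\sigma_i\bar\sigma_j)\eta_iX\eta_j^*$, so they are
  nonzero. For $y_i=\omega(g_i)x_i$, the matrix in Lemma~\ref{le:pick}
  is $[\eta_i(X-TXT^T)\eta_j^*]_{ij}\succ0$. Let $W$ be a real solution
  and put $\Gamma=\gamma(W)$. This rational function has no poles in
  $\overline\D$, its eigenvalues there lie in $\Omega$, and $g_i$ is an
  eigenvalue of $\Gamma(\sigma_i)$.

  Multiply $\det(I-\delta\Gamma(\sigma))$ by the least common
  denominator of its coefficients. The result is a real polynomial
  $\chi(\sigma,\delta)$, of degree at most $n+1$ in $\delta$, with no
  zeros on $\overline\D\times[\alpha,\beta]$, such that
  \begin{equation}\label{eq:chi}
    \chi(\sigma_i,\delta)=(1-g_i\delta)\chi_i(\delta),\quad
    \deg\chi_i\le n,
  \end{equation}
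  for $i=0,\dots,\nu$.

  Let $p(\sigma)=\det(I-\sigma A)$. By controllability there is a row
  vector $C$ with $C\adj(I-\sigma A)b\equiv1$. It annihilates no
  eigenvector of $A$, so $(C,A)$ is observable. Put
  $g(\sigma)=C\adj(I-\sigma A)M_0b$. For $i\ge1$, the nonzero rows of
  $\adj(I-\sigma_iA)$ are left eigenvectors of $A$, and so
  $g(\sigma_i)=g_i$. After finitely many steps, the output $y=Cz_u$
  of~\eqref{eq:lin} satisfies
  \begin{equation}\label{eq:io}
    p\,y=\sigma(1-\delta g)\,u .
  \end{equation}
  By Lagrange interpolation in $\sigma$, choose a real polynomial
  $e=\sum_{j=0}^ne_j(\sigma)\delta^j$ with
  $\sigma_ie(\sigma_i,\delta)=\chi_i(\delta)$ for $i\ge1$.
  By~\eqref{eq:chi}, there is a real polynomial
  $d=\sum_{j=0}^{n+1}d_j(\sigma)\delta^j$ with
  \begin{equation}\label{eq:bezout}
    \chi=p\,d+\sigma(1-\delta g)\,e .
  \end{equation}
  Note that $d(0,\delta)=\chi(0,\delta)$. Thus $d_0(0)\ne0$,
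  and~\eqref{eq:chi} for $i=0$ gives $d_{n+1}(0)=0$.

  The controller stores finitely many past values of $z_u$ and $u$, and
  forms
  \begin{align*}
    r_j&=d_ju+e_jy\quad(0\le j<n),\\
    r_n&=d_nu+e_ny+d_{n+1}s_0 .
  \end{align*}
  Only past values of $s_0$ occur. They are computed from the first
  equation of~\eqref{eq:lin} with a left inverse of $h$. Use $n$
  neurons with offset $c_1$ and inputs $\hat v_j=r_j+\hat s_{j+1}$,
  $1\le j\le n$, where $\hat s_{n+1}=0$. Define the current input by
  $r_0+\hat s_1=0$, which is possible because $d_0(0)\ne0$.

  In the linearized loop these equations reduce to $du+ey=0$. The
  coefficient of the current input is $\chi(0,\delta)\ne0$, so the
  controller is well posed. By~\eqref{eq:io} and~\eqref{eq:bezout},
  $\chi u=\chi y=0$ after finitely many steps. Hence $u,y\to0$, and
  $z_u\to0$ by observability. The memory and the stable modes then also
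  tend to zero, so the closed-loop Jacobian is Schur.
\end{proof}

\subsection{Lower Bound for Networks}\label{sec:lower}
From now on, $-\beta\le\alpha\le0$. For $l\ge2$, $k\ge1$ and
$\lambda>1$, consider the plant
\begin{equation}\label{eq:plant}
  \begin{aligned}
    z_1^+&=z_2+\phi(u),\\
    z_j^+&=z_{j+1}\qquad(1<j<l),\\
    z_l^+&=\lambda^l(z_1-u),
  \end{aligned}
\end{equation}
where $\phi=\xi_{c_k}\circ\dots\circ\xi_{c_1}$ and the offsets are
distinct. The maximal slope of $\phi$ is $\theta=\beta^k$. For
$0\le n<l$, put
\[
  \varepsilon_n=\Big(\frac{l+1}{l-n}\Big)^2-1 .
\]
We first record what one copy and $l$ copies of $\phi$ can do.

\begin{proposition}[One Copy and $l$ Copies]\label{pr:ends}
  The following hold for~\eqref{eq:plant}.
  \begin{enumerate}
  \item[(i)] If $\theta<1$, the LMIs of~\cite{SC} are feasible on every
    ball centered at the origin.
  \item[(ii)] If $\theta<\lambda$, there is a static admissible
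    controller with $kl$ neurons. It brings every state to the origin
    in $l$ steps, for every slope-restricted activation.
  \item[(iii)] If $\theta\ge\lambda$, no admissible controller exists.
  \end{enumerate}
\end{proposition}
\begin{proof}
  (i) Take $u=z_1$ and $V=z_1^2+\mu\sum_{j\ge2}(j-1)z_j^2$. Then
  \[
    V(z^+)-V(z)=(z_2+s_k)^2-z_1^2-\mu\sum_{j\ge2}z_j^2 .
  \]
  Since $\alpha+\beta\ge0$, we have
  $(s-\alpha v)(\beta v-s)\le\frac{\beta-\alpha}{2\beta}(\beta^2v^2-s^2)$.
  Choose $\tau$ so that $\tau'=\tau\frac{\beta-\alpha}{2\beta}$ lies in
  $(1,\beta^{-2})$. As $v_1=z_1$ and $v_j=s_{j-1}$ for $j>1$, the term
  with $\tau$ in~\eqref{eq:primal} is at most
  \[
    \tau'\Big(\beta^2z_1^2-s_k^2-(1-\beta^2)\sum_{j<k}s_j^2\Big).
  \]
  Hence~\eqref{eq:primal} is negative definite for $\mu$ large and
  $\Lambda$ small.

  (ii) Apply $u=u_0$, where the plan $(u_0,\dots,u_{l-1})$ solves
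  \begin{equation}\label{eq:plan}
    \begin{aligned}
      u_0&=z_1+\lambda^{-l}\phi(u_{l-1}),\\
      u_j&=z_{j+1}+\phi(u_{j-1})\qquad(0<j<l).
    \end{aligned}
  \end{equation}
  This uses $l$ copies of $\phi$. Substitution gives a fixed-point
  equation for $u_0$ with Lipschitz constant $(\theta/\lambda)^l<1$. So
  the controller is well posed, and the plan is unique and globally
  Lipschitz in $z$. The next state has $z_1^+=u_1$ and
  $z_l^+=-\phi(u_{l-1})$. Therefore $(u_1,\dots,u_{l-1},0)$
  solves~\eqref{eq:plan} at $z^+$. After $l$ steps the plan is zero,
  and then so is the state.

  (iii) The linearization has the form~\eqref{eq:lin}, with
  $\delta=\phi'(0)$, $h$ the first coordinate vector and $b=-Ah$. The
  eigenvalues of $A$ are $\lambda$ times the $l$th roots of unity. The
  activation $\xi(v)=\lambda^{1/k}v$ gives the input vector
  $(\lambda I-A)h$, for which the mode $\lambda$ is uncontrollable.
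\end{proof}

\begin{theorem}[Neuron Lower Bound]\label{th:lower}
  Let $0\le n<l$. If~\eqref{eq:plant} has an admissible controller with
  fewer than $k(n+1)$ neurons, then
  \[
    \theta\le1+2\varepsilon_n=2\Big(\frac{l+1}{l-n}\Big)^2-1 .
  \]
\end{theorem}
\begin{proof}
  We may assume $1<\theta<\lambda$, by
  Proposition~\ref{pr:ends}(iii). Some offset $c_j$ is used by at most
  $n$ neurons of the controller. For $\delta\in[0,\beta]$, choose
  $\xi\in\Xi$ with slope $\delta$ at $c_j$ and slope $\beta$ at all
  other offsets of plant and controller. Linearize, and eliminate the
  neurons with other offsets, which is possible by well-posedness at
  $\delta=0$. Then rescale $\delta$ by $\beta^{k-1}$, absorbing this
  factor in the controller's weights. We obtain an admissible
  controller with at most $n$ neurons for the one-neuron version
  of~\eqref{eq:plant}, with slope interval $[0,\theta]$.

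  That plant satisfies the assumptions of Theorem~\ref{th:rank}, with
  $\nu=l$, $M=S$ and $\Omega=\C\setminus[1/\theta,\infty)$. Take $X$
  from the theorem and replace $S$ by $X^{-1/2}SX^{1/2}$. Then
  \[
    \|\omega(S)\|<1,\qquad\dim\ker(I-S^TS)\ge l-n .
  \]
  The eigenvalues of $S$ are $0$ and the roots of
  $\sigma^l=\lambda^{-l}$. In particular, $\trace S^i\ge0$ for all
  $i\ge1$. Consider
  \[
    f(\sigma)=\sqrt{\frac{1-\theta\sigma}{1-\sigma}}
    =\sqrt{1-(\theta-1)\frac{\sigma}{1-\sigma}} .
  \]
  The radicand avoids $(-\infty,0]$ when $\sigma\notin[1/\theta,1]$. So
  $f$ is holomorphic on $\Omega$ with positive real part. Write the
  real matrix $Z=f(S)$ as $H+K$, with $H$ symmetric and $K$
  skew-symmetric. Lemma~\ref{le:vn}, applied to $f\circ\gamma$ and
  $\omega(S)$, gives $H\succeq0$. We estimate $\trace H$ in two ways.

  For $|\sigma|<1/\theta$, the binomial series gives
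  $f(\sigma)=1-\sum_{i\ge1}f_i\sigma^i$ with $f_i\ge0$. The spectrum of
  $S$ lies in this disc, so
  \begin{equation}\label{eq:tr}
    \trace H=\trace Z\le l+1 .
  \end{equation}
  On the other hand,
  \[
    Z^2=\frac{\theta+1}{2}I-\frac{\theta-1}{2}(I+S)(I-S)^{-1}.
  \]
  Let $x=(I-S)y$ with $y\in\ker(I-S^TS)$. Then
  $x^T(I+S)y=\|y\|^2-\|Sy\|^2=0$, and hence
  \[
    \frac{\theta+1}{2}\|x\|^2=x^TZ^2x=\|Hx\|^2-\|Kx\|^2\le\|Hx\|^2 .
  \]
  These vectors $x$ form a subspace of dimension at least $l-n$. By the
  min-max principle and $H\succeq0$, at least $l-n$ eigenvalues of $H$
  are at least $\sqrt{(\theta+1)/2}$, and the others are nonnegative.
  With~\eqref{eq:tr}, this gives $(l-n)\sqrt{(\theta+1)/2}\le l+1$.
\end{proof}

The cases $n=1$ and $n=l-1$, combined with Proposition~\ref{pr:ends},
give the following.

\begin{corollary}[Limits of the One-Copy Design]\label{co:limits}
  For~\eqref{eq:plant}, the LMIs of~\cite{SC} are feasible when
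  $\theta<1$, and no admissible controller with $k$ neurons exists when
  $\theta>1+8l/(l-1)^2$. If $2(l+1)^2\le\theta<\lambda$, the least
  number of neurons of an admissible controller is exactly $kl$.
\end{corollary}

For any fixed $l$ and $\beta>1$, the last case applies once $k$ is
large and $\lambda>\beta^k$. As a numerical illustration, take $l=100$,
$k=1$ and $\lambda=10$. The design of~\cite{SC} covers $\beta<1$, and
no refinement of its multipliers can reach $\beta=1.09$. At least $18$
neurons are needed for $\beta=2$, and at least $50$ for $\beta=7$. With
$100$ neurons, every $\beta<10$ is covered.

\subsection{Matching Controllers}\label{sec:upper}
We now let $\alpha=0$, the case of ReLU and $\tanh$. For small $n$ we
use a discrete-time version of the sequential predictors
of~\cite{GMP,MM}.

\begin{proposition}[Few Copies]\label{pr:few}
  Let $\alpha=0$, $1\le n<l$ and $\theta\le1+n/(24l)$. For all
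  sufficiently large $\lambda$, the plant~\eqref{eq:plant} has an
  admissible controller with $kn$ neurons. It is globally exponentially
  stabilizing for every slope-restricted activation.
\end{proposition}
\begin{proof}
  Put $L=l-1$, $m=\lceil L/n\rceil\le2l/n$ and $\kappa=1/(6m)$. Then
  the slopes of $\phi$ lie in $[0,1+\kappa/2]$. Write
  $L=m_1+\dots+m_n$ with $1\le m_j\le m$, and let $L_j=m_1+\dots+m_j$,
  $L_0=0$. With $x_0=z_1$, use the controller
  \begin{align*}
    u&=z_1-\lambda^{-l}w,\qquad w=-\phi(x_n),\\
    x_j(t+1)&=\phi(x_j(t))+w(t-L+L_j)\\
    &\quad-\kappa\big(x_j(t-m_j)-x_{j-1}(t)\big),\quad1\le j\le n.
  \end{align*}
  It has $n$ copies of $\phi$ and no algebraic loop. In closed loop
  $z_l^+=w$, and $\lambda$ appears only in the term
  $\phi(z_1-\lambda^{-l}w)$.

  First replace this term by $\phi(z_1)$. Let $y_j(t)=x_j(t-L_j)$ and
  $e_j=y_j-y_{j-1}$. For $t\ge L$ we have $z_2(t)=w(t-L)$, and
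  therefore
  \begin{multline}\label{eq:err}
    e_j(t+1)=\delta_j(t)e_j(t)-\kappa e_j(t-m_j)\\
    +\kappa e_{j-1}(t-m_{j-1}).
  \end{multline}
  Here $\delta_j(t)\in[0,1+\kappa/2]$, and the last term is absent for
  $j=1$.

  Consider a solution $e$ of~\eqref{eq:err} without its last term, at a
  time $t$ at least $m_j$ steps after the start. Let $\mu$ be the
  maximum of $|e|$ on $[t-2m_j,t]$. We claim that
  $|e(t+1)|\le(1-\kappa/4)\mu$. By symmetry, assume $e(t)\ge0$. If
  $e(t)\le\mu/2$, then $|e(t+1)|\le17\mu/24$, which suffices.
  Otherwise, note that on $[t-m_j,t]$ the quantity $\max\{e,0\}$ grows
  by at most $3\kappa\mu/2=\mu/(4m)$ per step. Hence
  $e(t-m_j)\ge e(t)-\mu/4$, and
  \[
    -\kappa\mu\le e(t+1)\le\Big(1-\frac\kappa2\Big)e(t)
    +\frac{\kappa\mu}4\le\Big(1-\frac\kappa4\Big)\mu .
  \]
  This proves the claim.

  The cascade~\eqref{eq:err} is thus exponentially stable, uniformly in
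  the sequences $\delta_j$. Moreover,
  $z_1(t+1)=\phi(y_0(t))-\phi(y_n(t))$ is at most
  $\theta\sum_j|e_j(t)|$ in modulus. So $z_1$, all $x_j$, $w$ and the
  remaining states decay exponentially, with constants independent of
  $\xi$. Some iterate of the modified closed-loop map therefore reduces
  the norm of every state by a factor of at least four.

  That map is globally Lipschitz, uniformly in $\xi$. It differs from
  the true map by at most $\theta^2\lambda^{-l}|x_n|$. For large
  $\lambda$, the same iterate of the true map therefore halves the norm
  of every state.
\end{proof}

For large $n$ we use the sufficiency part of Theorem~\ref{th:rank}.

\begin{proposition}[Many Copies]\label{pr:many}
  Let $\alpha=0$, $n<l$, $m=\lfloor(l+1)/(l-n)\rfloor\ge2$ and
  $\theta<\frac23(m^2-1)$. For all sufficiently large $\lambda$, the
  plant~\eqref{eq:plant} has an admissible controller with at most $kn$
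  neurons.
\end{proposition}
\begin{proof}
  It suffices to solve~\eqref{eq:rank} for one neuron with slope
  interval $[0,\theta]$. Each neuron of the resulting controller can
  then be replaced by a copy of $\phi$.

  Let $J$ be the upper triangular nilpotent Jordan block of size $m$,
  and put
  \[
    B(t)=4tJ(I+tJ)^{-2}=-4\sum_{j=1}^{m-1}j(-tJ)^j .
  \]
  Testing on the vector of alternating signs gives
  $\|B(1)\|\ge\frac4m\sum_jj(m-j)=\frac23(m^2-1)$. Hence
  $\|B(t)\|=\theta$ for some $t\in(0,1)$. Let $S_\infty$ be the direct
  sum of $l-n$ copies of $B(t)/\theta$, padded with zeros to size
  $l+1$. It has norm one and at least $l-n$ unit singular values. So
  $Q=I-S_\infty S_\infty^T\succeq0$ has rank at most $n+1$.
  By~\eqref{eq:gamma}, $B(t)/\theta=\gamma(tJ)$, and so
  $\|\omega(S_\infty)\|=t<1$.

  We now perturb $S_\infty$ to give it the spectrum of $S$. Partition
  its diagonal into consecutive blocks, one of size one for each real
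  eigenvalue of $S$ and one of size two for each nonreal pair
  $p\pm iq$. Put the real eigenvalues in the former. In the latter,
  make the replacement
  \[
    \begin{bmatrix}0&r\\0&0\end{bmatrix}\longmapsto
    \begin{bmatrix}p&r'\\-q^2/r'&p\end{bmatrix},
  \]
  where $r'=r$ if $r\ne0$ and $r'=q$ otherwise. The resulting real
  matrix $S_\lambda$ is block triangular and has the same simple
  eigenvalues as $S$, so it is similar to $S$. It tends to $S_\infty$
  as $\lambda\to\infty$.

  The solution of $X-S_\lambda XS_\lambda^T=Q$ then tends to $I$, and
  $\omega(S_\lambda)\to\omega(S_\infty)$. Thus~\eqref{eq:rank} is
  solvable for $S_\lambda$ when $\lambda$ is large, and hence for $S$.
\end{proof}

\begin{theorem}[Sharpness]\label{th:sharp}
  Let $\alpha=0$ and $1\le n<l$. If $\theta>1+2\varepsilon_n$, the
  plant~\eqref{eq:plant} has no admissible controller with at most $kn$
  neurons. If $\theta\le1+\varepsilon_n/288$, it has one for all
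  sufficiently large~$\lambda$.
\end{theorem}
\begin{proof}
  The first statement follows from Theorem~\ref{th:lower}. For the
  second, let $\rho=(l+1)/(l-n)$. If $\rho<2$, then
  \[
    \varepsilon_n\le3(\rho-1)=3\rho\,\frac{n+1}{l+1}\le\frac{12n}{l},
  \]
  and Proposition~\ref{pr:few} applies. If $\rho\ge2$, let
  $m=\lfloor\rho\rfloor$. Then
  $1+\varepsilon_n/8<1+(m^2+2m)/8\le\frac23(m^2-1)$, and
  Proposition~\ref{pr:many} applies.
\end{proof}

\begin{remark}[Input Delays]
  Take $w=\lambda^l(z_1-u)$ as the input and let $\lambda\to\infty$.
  Then~\eqref{eq:plant} becomes $z_1(t+1)=\phi(z_1(t))+w(t-l+1)$.
  Theorem~\ref{th:lower} holds for this system too. Indeed, the
  closed-loop Jacobians of an admissible controller form a compact set
  of Schur matrices. So the controller, with $u=z_1-\lambda^{-l}w$,
  stays admissible for~\eqref{eq:plant} when $\lambda$ is large. For
  fixed $\theta>1$, the number of model copies must therefore grow
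  linearly with the delay, as it does in sequential predictors.
  \oprocend
\end{remark}

\begin{remark}[LMI Infeasibility]
  The work~\cite[Rem.~IV.7]{SC} proposes to extend the infeasibility
  results of~\cite{Gyotoku} to bilinear NFLs. In general, such an
  extension cannot produce an activation that defeats every controller.
  For $1+8l/(l-1)^2<\theta<\lambda$, every slope-based one-copy design
  fails on~\eqref{eq:plant}. Yet the single controller~\eqref{eq:plan}
  stabilizes this plant globally for all activations in the class.
  \oprocend
\end{remark}

\begin{remark}[Scope]
  The lower bound concerns designs that know the activation only
  through its slope interval. It does not apply to gains tuned to one
  known activation, nor to time-varying or nonsmooth $\mathcal K$.
  Periodic control, for instance, can beat time-invariant gain
  margins~\cite{KPT}. The controllers of Proposition~\ref{pr:many} are
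  only shown to stabilize locally and for $C^1$ activations. \oprocend
\end{remark}

\section{Conclusions}
For single-input, one-neuron plants with simple unstable modes and no
marginal modes, the least size of a slope-based controller is given by
a minimal rank. A trace estimate for this rank yields plants on which
the design of~\cite{SC} leaves almost nothing to gain from better
multipliers, and an unbounded factor to gain from further copies of the
network. Exact counts for general networks and for several inputs
remain open, as does a global version of Proposition~\ref{pr:many}.

\end{document}
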